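# How Wide Can a Causal Generative Neural Network Be Before It Misses a V-structure?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Generative Neural Networks (CGNN) score a causal graph by fitting one ReLU network per variable and measuring the Maximum Mean Discrepancy (MMD) to the data. The width $w$ of the networks is known to matter within a Markov equivalence class. This paper asks how it affects the separation *between* classes. Firstly, for Gaussian data and Gaussian kernels, every graph that imposes a false conditional independence stays at distance at least $e^{-Cw}$ from the data distribution, however large the weights. Secondly, this is sharp: for every polytree with a v-structure, some wrong orientation of the true skeleton comes within $e^{-cw}$. Thirdly, for a family of graphs that includes the three-variable v-structure, there is a threshold at a width logarithmic in the sample size $n$. With probability tending to one, the best-scoring graph lies in the true class if $2\le w\le c\log n$, and outside it if $w\ge C\log n$. Finally, the analysis is extended to nonlinear mechanisms and to Matérn kernels, for which the separation decays only polynomially.

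## 1 Introduction

Generative approaches to causal discovery rely on a simple expectation: a model built on a wrong graph should fail to reproduce the data. For CGNN, Goudet et al. (2018) distinguish two situations. Markov equivalent graphs can fit equally well, and the authors separate them by limiting the number of hidden neurons. Graphs with the wrong v-structures are excluded by their Proposition 4, which holds at every width. This suggests that width is harmless as far as v-structures are concerned.

Consider however the v-structure of their experiments:

$$X_1,X_3,E\sim\mathcal N(0,1)\ \text{independent},\qquad X_2\leftarrow X_1+X_3+E .$$

With independent standard Gaussian variables $\xi_l$, the same distribution is generated by

$$X_1\leftarrow \xi_1,\qquad X_2\leftarrow X_1+\sqrt2\,\xi_2,\qquad X_3\leftarrow \tfrac12(X_2-X_1)+\xi_3/\sqrt2 .$$

The chain $X_1\to X_2\to X_3$ cannot run these equations, because its last mechanism does not see $X_1$. But it can put $\xi_1$ and $\sqrt2\,\xi_2$ on a common grid and add a tiny multiple of $X_1$ to $X_2$. The last mechanism then reads $X_1$ from the offset between $X_2$ and the grid. This takes a few neurons per grid point, and a Gaussian kernel hardly notices the grid.

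Two questions follow. How close can a wrong Markov class come to the data at a given width? At what width does it start to win? In this example the answers are $e^{-\Theta(w)}$ and $w\asymp\log n$. In particular, no choice of weights does substantially better than the grid.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 bounds the distance from the data distribution to a wrong graph. Section 5 treats finite samples, and Section 6 considers other kernels. Section 7 discusses the scope of the results. Proofs are in the Appendix.

## 2 Problem setting

A CGNN of width $w$ on a directed acyclic graph (DAG) $\mathcal G$ with $d\ge3$ nodes is a system

$$X_j\leftarrow f_j(X_{\mathrm{Pa}(j)},E_j),\qquad f_j(x)=b_j+\sum_{l=1}^{w}c_{jl}\,(a_{jl}\cdot x+b_{jl})_+ .$$

The noises $E_j$ are independent standard Gaussian variables, and the weights are arbitrary real numbers. This is the architecture used in the experiments of Goudet et al., who write $n_h$ for $w$. The set of distributions it generates is denoted $\mathcal Q_w(\mathcal G)$.

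### 2.1 Notations

***MMD.*** The kernel is $k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\Lambda(\omega)\,d\omega$, where $\Lambda$ is a positive, continuous, even probability density. For a finite signed measure $\nu$, set

$$\hat\nu(\omega)=\int e^{\mathrm i\omega\cdot x}\,d\nu(x),\qquad \|\nu\|^2=\int|\hat\nu|^2\Lambda .$$

The MMD between $P$ and $Q$ is $\|P-Q\|$ (Sriperumbudur et al., 2010).

***Margin.*** The margin of $\mathcal G$ at $P$ is

$$\Delta_w(\mathcal G,P)=\inf_{Q\in\mathcal Q_w(\mathcal G)}\|P-Q\| .$$

By dominated convergence, the infimum is the same over the weak closure $\overline{\mathcal Q}_w(\mathcal G)$.

***Score.*** Let $P_n$ be the empirical distribution of $n$ independent observations from $P$. CGNN averages the squared MMD between $P_n$ and the empirical distribution $Q_n$ of $n$ generated points. The optimized score is thus

$$S_{n,w}(\mathcal G)=\inf_{Q\in\mathcal Q_w(\mathcal G)}\mathbb E\big[\|P_n-Q_n\|^2\mid P_n\big].$$

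As in Goudet et al., the candidates are the acyclic orientations of the skeleton of the true graph $\mathcal G^*$, so an edge penalty plays no role. CGNN *recovers* the class if every minimizer of $S_{n,w}$ is Markov equivalent to $\mathcal G^*$. It *misses* the class if no minimizer is.

***Conventions.*** Positive constants $c,C$ may change from line to line. They depend on $P$, the graphs and the kernel, but never on $n$, $w$ or the weights. "With high probability" means with probability tending to one as $n\to\infty$. A *source* is a node without parents, and a *polytree* is an oriented tree.

### 2.2 Assumptions and Properties

***Gaussian data.*** Gaussian distributions are always assumed non-degenerate.

***Gaussian kernel.*** This means a finite convex combination of kernels $\exp(-\gamma|x-y|^2)$. Up to a constant factor, it includes the multi-scale kernel of Goudet et al. For some $a>0$,

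$$c\,e^{-a|\omega|^2}\le\Lambda(\omega)\le C e^{-c|\omega|^2}. \tag{1}$$

***Markov property.*** $P$ is Markov to $\mathcal G$ if each variable is independent of its non-descendants given its parents. Every element of $\mathcal Q_w(\mathcal G)$ has this property. A Gaussian distribution that is Markov to $\mathcal G$ has affine mechanisms, and so belongs to $\mathcal Q_2(\mathcal G)$.

***Faithfulness.*** Whenever a true graph $\mathcal G^*$ is mentioned, $P$ is Markov and faithful to it. Then $P$ is not Markov to any candidate outside the class of $\mathcal G^*$. Indeed, if $P$ is Markov to a candidate, a set that d-separates the ends of an unshielded triple in that candidate also does so in $\mathcal G^*$. The two graphs then have the same v-structures and are equivalent (Verma and Pearl, 1990).

## 3 State of the art

### 3.1 Neural causal discovery

Proposition 4 of Goudet et al. states that each CGNN in a wrong Markov class has non-zero population MMD. It does not bound the infimum over the weights. Kalainathan et al. (2022) give a large-sample identification result for a related model with a different loss. Olko et al. (2025) document finite-sample failures of neural methods and trace them to near-violations of faithfulness. In the present paper the distribution is fixed and faithful.

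### 3.2 Limits of conditionally independent distributions

Conditional independence is preserved by convergence in total variation (Lauritzen, 2024), but not by weak convergence. Conditionally independent distributions are in fact weakly dense, and closedness is restored by equicontinuity of the conditional laws (Barbie and Gupta, 2014; Boeken et al., 2026). Neykov et al. (2021) obtain testing rates under smoothness assumptions.

The idea of hiding one variable in the low-order digits of another is borrowed here from Shah and Peters (2020). They use it to show that conditional independence cannot be tested without assumptions.

### 3.3 Approximation by generative networks

Lu and Lu (2020) and Yang et al. (2022) give MMD upper bounds that are polynomial in the size of an unconstrained generator. They proceed through finitely supported distributions, as do the constructions below. Bailey and Telgarsky (2018) derive Wasserstein lower bounds by counting affine pieces. Ma et al. (2024) study optimal approximation by finite Gaussian mixtures, where moment matching is a standard tool.

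It is also well known that a discretized Gaussian can be exponentially hard to distinguish from a continuous one (Micciancio and Regev, 2007; Diakonikolas et al., 2017; Bruna et al., 2021).

### 3.4 Discussion

These results leave the margin undetermined. The density statements do not count neurons. The closedness statements do not apply, because networks of fixed width are not equicontinuous. Lower bounds for unconstrained generators do not help either, since on the true graph two neurons per variable generate a Gaussian distribution exactly. What has to be measured is the number of neurons needed to get around a conditional independence.

## 4 The margin between Markov classes

### 4.1 Lower bounds

The first result says that a width-$w$ network on a wrong graph makes an error of constant size at frequencies of order at most $w$.

**Proposition 1.** *Let $P$ have a density and not be Markov to $\mathcal G$. For every $w\ge1$,*

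$$\Delta_w(\mathcal G,P)^2\ \ge\ c\min_{|\omega|\le Cw}\Lambda(\omega).$$

*In particular, $\Delta_w(\mathcal G,P)\ge e^{-Cw^2}$ for a Gaussian kernel.*

*Proof.* In Appendix 8.2.

For Gaussian data the exponent improves.

**Proposition 2.** *Let $P$ and the kernel be Gaussian, and let $P$ not be Markov to $\mathcal G$. For every $w\ge1$,*

$$\Delta_w(\mathcal G,P)\ge e^{-Cw}.$$

*Proof.* In Appendix 8.2.

The improvement comes from the tails. An accuracy of $e^{-CT^2}$ forces agreement with $P$ at resolution $1/T$ throughout a region of diameter $T$. To imitate a conditional dependence, a mechanism must oscillate at that resolution across the whole region, which takes of order $T^2$ neurons.

### 4.2 A matching construction

**Definition 1.** $P$ is *one relay away* from $\mathcal G$ if $\mathcal G$ has an edge $i\to j$ such that $P$ is Markov to the DAG obtained by adding arrows from all parents of $i$ to $j$.

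For instance, every distribution of three variables is one relay away from a chain.

**Proposition 3.** *Let $P$ and the kernel be Gaussian, and let $P$ be one relay away from $\mathcal G$. For all large $w$,*

$$\Delta_w(\mathcal G,P)\le e^{-cw}.$$

*Proof.* In Appendix 8.3.

### 4.3 Reversing one edge

**Definition 2.** An edge $j\to i$ is *exposed* if $j$ is a source, $i$ has another parent, and there is no other directed path from $j$ to $i$.

Reversing an exposed edge of $\mathcal G^*$ gives a DAG $\mathcal G$. Let $A$ be the set of the other parents of $i$. None of them is adjacent to $j$, so the reversal destroys a v-structure. Moreover, the factors $p(x_j)\,p(x_i\mid x_j,x_A)$ of the density can be rewritten as $q(x_i\mid x_A)\,q(x_j\mid x_i,x_A)$. Hence $P$ is one relay away from $\mathcal G$, and Propositions 2 and 3 give the following.

**Corollary 1.** *Let $P$ and the kernel be Gaussian, and let $\mathcal G^*$ be Markov equivalent to a DAG with an exposed edge. The smallest margin among the candidates outside the class of $\mathcal G^*$ is $e^{-\Theta(w)}$.*

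Every polytree with a v-structure qualifies. Take a collider $i$ with no collider among its proper ancestors, and a parent $j$ of $i$. The ancestors of $j$ form a directed path. Reversing this path preserves the Markov class and makes $j\to i$ exposed.

## 5 Identifying v-structures from finite samples

In this section the kernel is Gaussian, and $w$ may depend on $n$.

### 5.1 Linear Gaussian mechanisms

**Proposition 4.** *Let $P$ be Gaussian. There are constants $c,C$ with the following properties.*

*(i) For any true graph $\mathcal G^*$, if $2\le w\le c\log n$, then CGNN recovers the class with high probability.*

*(ii) Suppose that $\mathcal G^*$ is Markov equivalent to a DAG with exactly two sources and an exposed edge. If $w\ge C\log n$, then CGNN misses the class with high probability.*

*Proof.* In Appendices 8.4 and 8.5.

Part (ii) covers every polytree with exactly one v-structure. This includes the example of Section 1 and the five-variable graph in Figure 1 of Goudet et al.

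Above the threshold, a wrong graph scores strictly better than the whole true class. The true class keeps two variables independent, so it cannot reproduce the accidental dependence between them in the sample. The reversed graph has a single source and is under no such constraint. It spends $O(\log n)$ neurons on imitating $P$, and a further $o(\log n)$ on fitting the sampling noise.

### 5.2 Nonlinear mechanisms

For general CGNN data, recovery still gives way to failure at polylogarithmic width.

**Proposition 5.** *Let $P\in\mathcal Q_{w_0}(\mathcal G^*)$ have a density. There are constants $c,C$ with the following properties.*

*(i) If $w_0\le w\le c\sqrt{\log n}$, then CGNN recovers the class with high probability.*

*(ii) Suppose that $\mathcal G^*$ has a connected skeleton and at least two sources. If $w\ge C(\log n)^d$, then CGNN misses the class with high probability.*

*Proof.* In Appendices 8.4 and 8.5.

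## 6 Towards kernels that tolerate width

Proposition 1 suggests giving more weight to high frequencies. Call a kernel *Matérn of order* $s>d/2$ if $\Lambda(\omega)\asymp(1+|\omega|^2)^{-s}$.

**Proposition 6.** *Let the kernel be Matérn of order $s$.*

*(i) If $P$ is Gaussian, not Markov to $\mathcal G$, and one relay away from $\mathcal G$, then for all large $w$,*

$$c\,w^{-s}\le\Delta_w(\mathcal G,P)\le C\,w^{-s}(\log w)^{s/2}.$$

*(ii) If $P\in\mathcal Q_{w_0}(\mathcal G^*)$ has a density and $w_0\le w=o(n^{1/(2s)})$, then CGNN recovers the class with high probability.*

*Proof.* In Appendices 8.3 and 8.4.

The Laplace kernel $e^{-|x-y|}$ has $s=(d+1)/2$. In the example of Section 1, it guarantees recovery up to width $o(n^{1/4})$, whereas a Gaussian kernel fails from width $C\log n$ onwards.

## 7 Discussion and Perspectives

The width of a CGNN controls the identification of the Markov class itself. With a Gaussian kernel, the sample size needed to identify a simple v-structure grows exponentially with the width.

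These statements are asymptotic and concern global minimizers of the score. The constructions use very large weights, and it is not claimed that gradient descent finds them. They are therefore compatible with the successful experiments of Goudet et al. They do show that a guarantee for wide networks with this kernel must rely on the optimizer or on additional regularization.

Two gaps remain. The matching upper bound on the margin is proved only for a single relay, which excludes for instance the candidate $X_1\leftarrow X_2\to X_3$ in Section 1. For nonlinear mechanisms, the exponents $1/2$ and $d$ in Proposition 5 do not match.

## 8 Appendix

### 8.1 Two facts on the MMD statistic

**Lemma 1.** *If $\Delta_w(\mathcal G,P_n)+2/n<\Delta_w(\mathcal G',P_n)$, then $S_{n,w}(\mathcal G)<S_{n,w}(\mathcal G')$.*

*Proof.* Put $x=\|P_n-Q\|$. The score of $Q$ is $x^2+(1-\|Q\|^2)/n$, and $\big|\|Q\|^2-\|P_n\|^2\big|\le2x$. Subtract $(1-\|P_n\|^2)/n-1/n^2$, which does not depend on $Q$. The result lies between $(x-1/n)^2$ and $(x+1/n)^2$. Taking infima proves the claim. ∎

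**Lemma 2.** *Let the kernel be Gaussian and let $P,Q$ be any distributions. Let $X\sim P$ and $N\sim\mathcal N(0,I)$ be independent. For all $\rho>0$ and $\omega\in\mathbb R^d$,*

$$|\hat P(\omega)-\hat Q(\omega)|\le C\rho^{d/2}e^{a|\omega|^2}\|P-Q\|+2\Pr\big(|X+\sqrt{2a}\,N|>\rho\big),$$

*where $C$ depends only on the kernel.*

*Proof.* Let $\nu=P-Q$ and $\chi(x)=\Pr(|x+\sqrt{2a}\,N|\le\rho)$. Then $\hat\chi(u)=\hat{\mathbf 1}_{B(0,\rho)}(u)\,e^{-a|u|^2}$, and

$$\int\chi(x)e^{\mathrm i\omega\cdot x}\,d\nu(x)=(2\pi)^{-d}\int\hat\chi(u)\,\hat\nu(\omega-u)\,du .$$

By (1), $1/\Lambda(\omega-u)\le Ce^{2a|\omega|^2+2a|u|^2}$. Cauchy–Schwarz and Plancherel therefore bound the modulus of this integral by $C\rho^{d/2}e^{a|\omega|^2}\|\nu\|$.

Removing $\chi$ changes the integral by at most

$$\int(1-\chi)\,d(P+Q)=2\int(1-\chi)\,dP+\int\chi\,d\nu .$$

The last term is covered by the case $\omega=0$. ∎

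### 8.2 Proofs of the lower bounds

**Lemma 3.** *Let $g:\mathbb R^p\to\mathbb R$ be an affine function plus $w\ge1$ ReLU units, let $t\in\mathbb R$ and let $r>0$. In any cube of side $b$, the points $z$ such that $\mathbf 1\{g>t\}$ is not constant on the closed ball $B(z,r)$ occupy a fraction at most $C_p\sqrt{wr/b}$ of the volume.*

*Proof.* We may assume $wr\le b$. The points within distance $u$ of a hyperplane occupy a fraction at most $2\sqrt p\,u/b'$ of any cube of side $b'$.

Cut the cube into subcubes of side $b/N$, where $N=\lceil\sqrt{wb/r}\,\rceil$. The subcubes that meet one of the at most $w$ kink hyperplanes of $g$ occupy a fraction at most $C_pw/N$.

On any other subcube $g$ is affine. A point to be counted there lies within distance $r$ of a face, or of the hyperplane on which this affine function equals $t$. Such points occupy a fraction at most $C_prN/b$ of the subcube. Adding the two fractions gives the bound. ∎

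Let $Z\in\mathbb R^p$, $U$ and $V\in\mathbb R$ be disjoint blocks of coordinates of $X$. Say that $Q$ *has mechanism* $g$ if it is the law of a vector $X'$ with $V'=g(Z',E)$, where $g$ is piecewise affine and $E\sim\mathcal N(0,1)$ is independent of $(Z',U')$. For a level $t$, define

$$\Pi_{g,r}(z)=\Pr\big(\mathbf 1\{g(\cdot,E)>t\}\text{ is not constant on }B(z,r)\big).$$

**Lemma 4.** *Let $X\sim P$ have a density, and suppose that $V$ and $U$ are dependent given $Z$. There are a level $t$ and constants $\theta,\eta,M,T_0>0$, depending only on $P$, with the following property. If $T\ge T_0$, $Q$ has mechanism $g$, and*

$$\int_{|\omega|\le T}|\hat P-\hat Q|^2\,d\omega\le\eta, \tag{2}$$

*then $\mathbb E\,\Pi_{g,M/T}(Z)\ge\theta$.*

*Proof.* **A test function.** Choose $t$ such that

$$D=\Pr(V>t\mid Z,U)-\Pr(V>t\mid Z)$$

satisfies $\tau=\mathbb ED^2>0$, and put $\theta=\tau/8$. Choose a Lipschitz function $D_0(z,u)$ with $|D_0|\le1$ and $\mathbb E|D_0-D|\le\tau/4$. Define

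$$q(z)=\Pr(g(z,E)>t),\qquad F(x)=D_0(z,u)\,\big(\mathbf 1\{v>t\}-q(z)\big).$$

Since $\mathbb E[D\mid Z]=0$, we have $\mathbb E[D\,(\mathbf 1\{V>t\}-q(Z))]=\tau$. Hence $\mathbb EF(X)\ge3\tau/4$. On the other hand, $\mathbb EF(X')=0$ for $X'\sim Q$.

**A coupling.** Let $\zeta$ be a random vector with a density whose characteristic function vanishes outside the unit ball. For $T\ge1$, let $p_T,q_T$ be the densities of $P,Q$ convolved with the law of $\zeta/T$. By Plancherel and (2), $\int(p_T-q_T)^2\le\eta$.

Choose a ball $B$ outside which $p_T$ has mass at most $\theta/4$ for every $T\ge1$. For $\eta$ small enough,

$$\int(p_T-q_T)_+\le\theta/4+\sqrt{\eta\operatorname{vol}(B)}\le\theta/2 .$$

We can therefore couple $(X,\zeta)$ and $(X',\zeta')$ so that $X+\zeta/T=X'+\zeta'/T$ with probability at least $1-\theta/2$. Choose $M$ with $\Pr(|\zeta|>M/2)\le\theta/4$, and put $r=M/T$. Then $\Pr(|X-X'|>r)\le\theta$.

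**Comparison.** If $|X-X'|\le r$, then $|q(Z)-q(Z')|\le\Pi_{g,r}(Z)$. As $|F|\le1$,

$$3\tau/4\le\mathbb E|F(X)-F(X')|\le2\theta+\operatorname{Lip}(D_0)\,r+\Pr(|V-t|\le r)+\mathbb E\,\Pi_{g,r}(Z).$$

For $T$ large, the two middle terms sum to at most $\tau/4$. This proves the lemma. ∎

**Proof of Proposition 1.** Choose a node $j$ at which the Markov property fails. Let $V=X_j$, let $Z$ consist of its $p$ parents, and let $U$ consist of its other non-descendants. Every $Q\in\mathcal Q_w(\mathcal G)$ has mechanism $f_j$.

If $p=0$, then $\Pi=0$, so (2) fails at $T=T_0$. The margin is then bounded below independently of $w$.

If $p\ge1$, write the density of $Z$ as a bounded function supported in a cube plus a non-negative remainder of mass at most $\theta/2$. Apply Lemma 3 to $f_j(\cdot,e)$ for each $e$. By Fubini,

$$\mathbb E\,\Pi_{f_j,M/T}(Z)\le\theta/2+C\sqrt{wM/T}.$$

This is less than $\theta$ when $T$ is a sufficiently large constant times $w$. For that $T$, (2) fails, and so $\|P-Q\|^2\ge\eta\min_{|\omega|\le T}\Lambda(\omega)$. ∎

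**Proof of Proposition 2.** Keep the same blocks. We may assume that $p\ge1$ and that $P$ is centered. Let $Q\in\mathcal Q_w(\mathcal G)$ and $\epsilon=\|P-Q\|>0$. Apply Lemma 2 with $\rho=\epsilon^{-1/d}$, and bound its last term by Markov's inequality with the moment of order $d/2$. This gives

$$|\hat P(\omega)-\hat Q(\omega)|\le C\sqrt\epsilon\,e^{a|\omega|^2}. \tag{3}$$

Under both distributions, replace $V$ by $V-\ell(Z)$, where $\ell$ is the linear regression of $V$ on $Z$ under $P$. Inequality (3) persists with another constant $a'$ in place of $a$. Now $V$ is independent of $Z$ under $P$, and $Q$ has mechanism $g=f_j-\ell$.

**Localization.** For $m\in\mathbb R^p$, let $\lambda_m(x)=e^{-\kappa|z-m|^2}$ with $\kappa=1/(16a')$. Let $P^m,Q^m$ be the probability measures proportional to $\lambda_mP$ and $\lambda_mQ$.

We have $\lambda_m(x)=\mathbb Ee^{\mathrm i\Xi\cdot(z-m)}$ for $\Xi\sim\mathcal N(0,2\kappa I_p)$, and $\mathbb Ee^{2a'|\Xi|^2}<\infty$. Averaging (3) over $\Xi$ shows that $\nu_m=\lambda_m(P-Q)$ satisfies

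$$|\hat\nu_m(\omega)|\le C\sqrt\epsilon\,e^{2a'|\omega|^2}.$$

Jensen's inequality gives $\int\lambda_m\,dP\ge e^{-C(1+|m|^2)}$. Consequently,

$$|\hat P^m(\omega)-\hat Q^m(\omega)|\le\frac{|\hat\nu_m(\omega)|+|\hat\nu_m(0)|}{\int\lambda_m\,dP}\le C\sqrt\epsilon\,e^{C(|\omega|^2+|m|^2)}. \tag{4}$$

The weight $\lambda_m$ depends only on $z$. Thus $Q^m$ still has mechanism $g$, and $P^m$ has the same conditional law given $Z$ as $P$. Under $P^m$,

$$Z\sim\mathcal N(y,\Sigma_0),\qquad \Sigma_0=(\operatorname{Cov}_P(Z)^{-1}+2\kappa I)^{-1},\qquad y=2\kappa\Sigma_0m .$$

It follows that $P^m$ is the translate of $P^0$ by a vector with $z$-part $y$ and $v$-part zero. The map $m\mapsto y$ is linear and invertible.

**Averaging over locations.** Take the constants of Lemma 4 for $P^0$, and let $T\ge\max(1,T_0)$. By (4), for every $y\in[-T,T]^p$,

$$\int_{|\omega|\le T}|\hat P^m-\hat Q^m|^2\le\epsilon\,e^{C_1T^2}.$$

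Suppose that $\epsilon\,e^{C_1T^2}\le\eta$. Translate both measures back and apply Lemma 4 with the mechanism $g(\cdot+y,\cdot)$. With $Z_0\sim\mathcal N(0,\Sigma_0)$, this yields

$$\mathbb E\,\Pi_{g,M/T}(Z_0+y)\ge\theta\qquad\text{for all }y\in[-T,T]^p.$$

Average over $y$, and apply Lemma 3 in the cube $Z_0+[-T,T]^p$. We obtain $\theta\le C\sqrt{wM/T^2}$.

This is false when $T^2=C_2w$ with $C_2$ large enough. Hence $\epsilon>\eta\,e^{-C_1C_2w}$. ∎

### 8.3 Proofs of the upper bounds

Two elementary facts are used repeatedly.

- A continuous piecewise affine function of one variable with $m$ breakpoints needs at most $m+2$ units.
- A step function of a noise variable costs two units per jump, if one works in $\overline{\mathcal Q}_w$. Indeed, replacing the jumps by steep ramps changes the function only on an event of arbitrarily small probability.

**Proof of Propositions 3 and 6(i).** The lower bound in Proposition 6(i) is a case of Proposition 1. For the upper bounds, assume that $P$ is centered and let $i\to j$ be the relay edge. With parents taken in $\mathcal G$, $P$ is the law of the solution of

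$$Y_l=\sum_{m\in\mathrm{Pa}(l)}\beta_{lm}Y_m+\mathbf 1\{l=j\}H(Y)+\sigma_l\xi_l,\qquad H(Y)=\sum_{m\in\mathrm{Pa}(i)}\beta'_mY_m .$$

Here $\xi$ has the standard Gaussian law $\mathcal N$ on $\mathbb R^d$. Write the solution as $Y=L\xi$, with $L$ invertible.

**Discretization.** Let $h$ be small and $R\ge1$. Put $h_l=h/|L_{il}|$ if $L_{il}\ne0$, and $h_l=h$ otherwise. Let $\gamma_l$ be the distribution on $h_l\mathbb Z\cap[-R,R]$ with weights proportional to the standard Gaussian density $\varphi$, and let $\gamma=\bigotimes_l\gamma_l$.

From now on take $\xi\sim\gamma$. Then $Y_i\in h\mathbb Z\cap[-CR,CR]$. We may write $\xi_l=\psi_l(E_l)$, where $\psi_l$ is a monotone step function with $O(R/h)$ jumps.

**The relay.** Let $\operatorname{saw}$ be a continuous piecewise affine function with $O(R/h)$ breakpoints such that $\operatorname{saw}(x+u)=u$ whenever $x\in h\mathbb Z\cap[-CR,CR]$ and $|u|\le h/4$. For $\delta>0$, define

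$$F_l(x)=\sum_{m\in\mathrm{Pa}(l)}\beta_{lm}x_m+\mathbf 1\{l=i\}\,\delta H(x)+\mathbf 1\{l=j\}\,\delta^{-1}\operatorname{saw}(x_i).$$

Each $F_l$ depends only on the parents of $l$ in $\mathcal G$. Let $\Phi^\delta(\xi)$ be the solution of

$$X_l=F_l(X)+\sigma_l\xi_l . \tag{5}$$

The parents of $i$ have the same values as in $Y$, so $X_i=Y_i+\delta H(Y)$. For small $\delta$, this gives $\delta^{-1}\operatorname{saw}(X_i)=H(Y)$. Hence $\Phi^\delta(\xi)\to L\xi$ on the support of $\gamma$ as $\delta\to0$. The image measure $L_*\gamma$ thus belongs to $\overline{\mathcal Q}_w(\mathcal G)$ whenever $w\ge CR/h$.

**The error.** Write $\|\nu\|_L^2=\|L_*\nu\|^2=\int|\hat\nu|^2\Lambda_L$. The probability density $\Lambda_L$ is a linear image of $\Lambda$ and satisfies bounds of the same type.

Poisson summation gives

$$h_l\sum_{x\in h_l\mathbb Z}\varphi(x)e^{\mathrm itx}=\sum_{m\in\mathbb Z}e^{-(t-2\pi m/h_l)^2/2}.$$

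Truncating to $[-R,R]$ and normalizing, we get, uniformly in $t$,

$$\hat\gamma_l(t)=\sum_{m\in\mathbb Z}e^{-(t-2\pi m/h_l)^2/2}+O(\epsilon_0),\qquad\epsilon_0=e^{-c/h^2}+e^{-R^2/4}. \tag{6}$$

Let $\Gamma=\prod_l(2\pi/h_l)\mathbb Z$. Multiplying over $l$ yields

$$\hat\gamma(u)=e^{-|u|^2/2}+W(u)+O(\epsilon_0),\qquad W(u)=\sum_{\lambda\in\Gamma\setminus\{0\}}e^{-|u-\lambda|^2/2}\le C .$$

Use $W^2\le CW$, and split the integral of each term at $|u|=|\lambda|/2$:

$$\int W^2\Lambda_L\le C\sum_{\lambda\in\Gamma\setminus\{0\}}\Big(e^{-|\lambda|^2/8}+\sup_{|u|\ge|\lambda|/2}\Lambda_L(u)\Big).$$

For a Gaussian kernel the sum is at most $Ce^{-c/h^2}$, so

$$\|\gamma-\mathcal N\|_L\le C\big(e^{-c/h^2}+e^{-R^2/4}\big). \tag{7}$$

Taking $R=1/h=c\sqrt w$ proves Proposition 3.

For a Matérn kernel the sum is at most $Ch^{2s}$, because $2s>d$. The error is then at most $C(h^s+e^{-R^2/4})$. Taking $R=2\sqrt{s\log w}$ and $h=CR/w$ proves Proposition 6(i). ∎

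### 8.4 Proofs of recovery

**Proof of Propositions 4(i), 5(i) and 6(ii).** In each case $P\in\mathcal Q_w(\mathcal G^*)$. For any candidate $\mathcal G$,

$$\Delta_w(\mathcal G^*,P_n)\le\|P_n-P\|,\qquad\Delta_w(\mathcal G,P_n)\ge\Delta_w(\mathcal G,P)-\|P_n-P\|.$$

Moreover, $\mathbb E\|P_n-P\|^2\le1/n$. Under the stated conditions on $w$, Propositions 1 and 2 give $\sqrt n\,\Delta_w(\mathcal G,P)\to\infty$ for each of the finitely many candidates outside the true class. By Lemma 1, with high probability all of them score worse than $\mathcal G^*$. ∎

### 8.5 Proofs of failure

The kernel is Gaussian throughout. In both propositions $P$ is a Lipschitz image of a Gaussian distribution. With high probability, all observations therefore have norm at most $C\sqrt{\log n}$.

**Lemma 5.** *Under the assumptions of Proposition 4(ii) or 5(ii), with high probability,*

$$\Delta_w(\mathcal G',P_n)\ge n^{-1/2}(\log n)^{-d}$$

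*for all $w$ and all $\mathcal G'$ Markov equivalent to $\mathcal G^*$.*

*Proof.* Let $l,m$ be two sources of a graph in the true class. They are d-separated by the empty set in every graph of the class. Hence

$$\Psi(Q)=\operatorname{Cov}_Q(\cos X_l,\cos X_m)$$

vanishes at $P$ and on each $\mathcal Q_w(\mathcal G')$.

By the central limit theorem, $\sqrt n\,\Psi(P_n)$ tends in law to a centered Gaussian with variance $\operatorname{Var}(\cos X_l)\operatorname{Var}(\cos X_m)>0$. So $|\Psi(P_n)|\ge n^{-1/2}/\log n$ with high probability.

Apply Lemma 2 to $P_n$ and $Q$, with $\rho$ a large constant times $\sqrt{\log n}$. With high probability, for all $Q$,

$$|\Psi(P_n)-\Psi(Q)|\le C\sup_{|\omega|\le2}|\hat P_n(\omega)-\hat Q(\omega)|\le C(\log n)^{d/4}\|P_n-Q\|+C/n .$$

The claim follows because $1+d/4<d$. ∎

By Lemmas 1 and 5, it now suffices to find one candidate $\mathcal G$ such that, with high probability,

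$$\Delta_w(\mathcal G,P_n)\le n^{-1/2}(\log n)^{-d-1}. \tag{8}$$

**Proof of Proposition 5(ii).** Orient the skeleton along a breadth-first ordering. The resulting DAG $\mathcal G$ has a single source.

Take $\rho=C\sqrt{\log n}$ so large that the ball of radius $\rho$ has $\Lambda$-mass at least $1-n^{-2}$ and, with high probability, contains the data. Let $m=\lceil e^2\rho^2\rceil$. By Carathéodory's theorem, some distribution $Q$ on at most $\binom{m+d}{d}$ data points has the same moments as $P_n$ up to degree $m$. For $|\omega|\le\rho$, Taylor's formula gives

$$|\hat P_n(\omega)-\hat Q(\omega)|\le2\rho^{2(m+1)}/(m+1)!\le2/n .$$

Thus $\|P_n-Q\|\le3/n$.

After an arbitrarily small perturbation, each coordinate takes distinct values on the atoms of $Q$. The source draws its coordinate of a random atom by a step function. Every other node obtains its coordinate from one parent by piecewise affine interpolation. Hence $Q\in\overline{\mathcal Q}_w(\mathcal G)$ for $w\ge C(\log n)^d$, which proves (8). ∎

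For Proposition 4(ii), let $\mathcal G$ be obtained by reversing the exposed edge. It has a single source, and $P$ is one relay away from it. Keep the notation of Appendix 8.3. The next lemma modifies the grid distribution at a cost that does not depend on the size of the grid.

Let $I_l$ be a non-empty subset of the support of $\gamma_l$, and put $I=\prod_lI_l$. Given a distribution $\mu$ on $I$, draw $\xi\sim\gamma$ and $v\sim\mu$ independently. Count each node among its own ancestors, and call $l$ *active* if $\xi_m\in I_m$ for every ancestor $m$ of $l$. Set $\xi'_l=v_l$ if $l$ is active, and $\xi'_l=\xi_l$ otherwise. Denote the law of $\xi'$ by $\mathcal K\mu$, and extend $\mathcal K$ linearly to signed measures.

**Lemma 6.**

*(a) For $\mu_0=\gamma(\cdot\mid I)$, we have $\mathcal K\mu_0=\gamma$.*

*(b) Let $A$ be the set of ancestors of a non-empty set $J$ of nodes. For $l\in A$, let $\nu_l$ be a signed measure on $I_l$, with total mass zero if $l\in J$. Then*

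$$\mathcal K\Big(\bigotimes_{l\in A}\frac{\nu_l}{\gamma_l(I_l)}\otimes\bigotimes_{l\notin A}\gamma_l(\cdot\mid I_l)\Big)=\bigotimes_{l\in A}\nu_l\otimes\bigotimes_{l\notin A}\gamma_l .$$

*(c) For every distribution $\mu$ on $I$, $L_*\mathcal K\mu\in\overline{\mathcal Q}_w(\mathcal G)$ whenever $w\ge C(R/h+|I|^2)$.*

*Proof.* Condition on the indicators $\mathbf 1\{\xi_l\in I_l\}$. They determine the active nodes, and the coordinates of $\xi$ remain independent. Resampling an active coordinate from $\gamma_l(\cdot\mid I_l)$ does not change its conditional law. This gives (a).

In (b), if some $l\in J$ is inactive, integration over $v_l$ gives zero. All nodes of $J$ are active exactly when all indicators in $A$ equal one, which has probability $\prod_{l\in A}\gamma_l(I_l)$. In that case all nodes of $A$ are active, and the other coordinates keep their conditional laws. Summing over their indicators gives (b).

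For (c), fix $\delta$ and $\delta'>0$. We construct, in topological order, numbers $x_l(v)$ for $v\in I$ and mechanisms such that

$$X_l=\begin{cases}x_l(v)&\text{if }l\text{ is active},\\ F_l(X)+\sigma_l\xi_l&\text{otherwise.}\end{cases}$$

Every variable takes finitely many values. We can therefore choose the numbers $x_l(v)$ within $\delta'$ of $\Phi^\delta_l(v)$, pairwise distinct, and different from every value that $X_l$ takes when $l$ is inactive.

The source is a step function of its noise with $O(R/h+|I|)$ values. If it is inactive, no node is active and $v$ is irrelevant. If it is active, its output determines $v$.

For any other node $l$, the equality $X_{\mathrm{Pa}(l)}=x_{\mathrm{Pa}(l)}(v)$ holds exactly when all parents are active and the draw is $v$. Its mechanism can thus be written as

$$F_l(X)+\sigma_l\psi_l(E_l)+\sum_{v\in I}\mathbf 1\{X_{\mathrm{Pa}(l)}=x_{\mathrm{Pa}(l)}(v)\}\,\phi_v(E_l),$$

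where

$$\phi_v(e)=\mathbf 1\{\psi_l(e)\in I_l\}\,\big(x_l(v)-F_l(x(v))-\sigma_l\psi_l(e)\big)$$

is a step function with at most $2|I_l|$ jumps.

It remains to implement the products in one hidden layer. Outside an event of arbitrarily small probability, each $\phi_v(E_l)$ is a linear combination of $O(|I_l|)$ terms $y_+$, where $y=E_l-t$ for a constant $t$ and $|y|\le B$ for some $B$. Choose an affine function $\lambda$ of the parents that vanishes at $x_{\mathrm{Pa}(l)}(v)$ and satisfies $|\lambda|\ge2B$ at their finitely many other values. At all these values,

$$(\lambda+y)_+-(\lambda+y-B)_+-\lambda_++(\lambda-B)_+=\mathbf 1\{\lambda=0\}\,y_+ .$$

Each term costs four units, so the sum over $v$ costs $O(|I|^2)$ units.

Finally, if $l$ is active then so are its ancestors, and $\Phi^\delta_l(v)=\Phi^\delta_l(\xi')$. By continuity of the $F_l$, we have $X\to\Phi^\delta(\xi')$ as $\delta'\to0$. Letting $\delta\to0$ then gives $L\xi'$. ∎

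**Proof of Proposition 4(ii).** By (7), we can take $R=1/h=C_0\sqrt{\log n}$ such that $\|\gamma-\mathcal N\|_L\le1/n$. Put $K=\lceil(\log\log n)^2\rceil$. Throughout, $n$ is large.

**Step 1: expanding the sampling noise.** Let $\mathcal N_n=(L^{-1})_*P_n$, the empirical distribution of $n$ standard Gaussian vectors. Let $\mathrm{He}_\alpha$ be the probabilists' Hermite polynomials, and put $\theta_\alpha=\frac1{\alpha!}\int\mathrm{He}_\alpha\,d\mathcal N_n$. Their generating function gives

$$\hat{\mathcal N}_n(u)=\sum_\alpha\theta_\alpha\,(\mathrm iu)^\alpha e^{-|u|^2/2}.$$

Here $\theta_0=1$. The other coefficients are centered and uncorrelated, with variances $1/(n\,\alpha!)$.

Let $r_K(u)$ be the part of the series with $|\alpha|>K$. Then

$$\mathbb E|r_K(u)|^2=n^{-1}\Pr\big(\mathrm{Poisson}(|u|^2)>K\big).$$

Splitting at $|u|^2=K/2$ shows that the integral of this quantity against $\Lambda_L$ is at most $Ce^{-cK}/n$. By Markov's inequality, with high probability,

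$$\|r_K\|_{L^2(\Lambda_L)}\le n^{-1/2}e^{-cK},\qquad\sum_{1\le|\alpha|\le K}|\theta_\alpha|\le n^{-1/2}K^{d+1}. \tag{9}$$

**Step 2: representing each term on a small grid.** Since $h_l=o(1/K)$, there is a multiple $h'_l$ of $h_l$ in $[1/K,2/K]$. Take $I_l=h'_l\mathbb Z\cap[-K,K]$, which lies in the support of $\gamma_l$. For $0\le m\le K$, let

$$\nu_{l,m}=h'_l\sum_{x\in I_l}\mathrm{He}_m(x)\varphi(x)\,\delta_x+b_{l,m}\,\delta_0,$$

where $\delta_x$ is the point mass at $x$, and $b_{l,m}$ makes the total mass equal to $\mathbf 1\{m=0\}$. We claim that

$$\|\nu_{l,m}\|_{\mathrm{TV}}\le K^{CK},\qquad\big|\hat\nu_{l,m}(t)-(\mathrm it)^me^{-t^2/2}\big|\le e^{-cK^2}\quad\text{for }|t|\le K. \tag{10}$$

The identity $\mathrm{He}_m(x)=\mathbb E(x+\mathrm iN)^m$, with $N\sim\mathcal N(0,1)$, gives $|\mathrm{He}_m(x)|\le(|x|+\sqrt m)^m$. Hence $|\mathrm{He}_m|\le(2K)^K$ on $[-K,K]$. For $|x|\ge K$, both $|\mathrm{He}_m(x)|\varphi(x)$ and $|x|^me^{-x^2/2}$ are at most $e^{-x^2/4}$.

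Extending the sum from $I_l$ to $h'_l\mathbb Z$ therefore changes its Fourier transform by at most $e^{-cK^2}$. By Poisson summation, the extended sum has Fourier transform

$$\sum_{q\in\mathbb Z}(\mathrm it_q)^me^{-t_q^2/2},\qquad t_q=t-2\pi q/h'_l .$$

For $q\ne0$ we have $|t_q|\ge2|q|K$, so these terms contribute at most $e^{-cK^2}$. Taking $t=0$ also gives $|b_{l,m}|\le e^{-cK^2}$. This proves (10).

For $1\le|\alpha|\le K$, let $\mu_\alpha$ be the argument of $\mathcal K$ in Lemma 6(b), with $J=\{l:\alpha_l>0\}$ and $\nu_l=\nu_{l,\alpha_l}$. It has total mass zero. By Lemma 6(b), (6) and (10), the difference

$$\widehat{\mathcal K\mu_\alpha}(u)-(\mathrm iu)^\alpha e^{-|u|^2/2}$$

has modulus at most $K^{CK}e^{-cK^2}$ for $|u|\le K$, and at most $K^{CK}$ everywhere. The region $|u|>K$ has $\Lambda_L$-mass at most $e^{-cK^2}$. The norm of the difference in $L^2(\Lambda_L)$ is therefore at most $e^{-cK^2}$.

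**Step 3: fitting the sample.** Define

$$\mu=\mu_0+\sum_{1\le|\alpha|\le K}\theta_\alpha\mu_\alpha .$$

Every point of $I_l$ has $\gamma_l$-mass at least $c\,h\,e^{-K^2/2}=n^{-o(1)}$. Thus $\mu_0$ gives mass at least $n^{-o(1)}$ to every point of $I$. By (9) and (10), the added sum has total variation at most $n^{-1/2+o(1)}$. It also has total mass zero, so $\mu$ is a probability distribution.

Since $|I|\le(2K^2+1)^d$, we have $|I|^2=o(\log n)$. Lemma 6(c) gives $L_*\mathcal K\mu\in\overline{\mathcal Q}_w(\mathcal G)$ for every $w\ge C\log n$. By Lemma 6(a) and Steps 1 and 2,

$$\Delta_w(\mathcal G,P_n)\le\|\mathcal K\mu-\mathcal N_n\|_L\le\frac1n+n^{-1/2}e^{-cK}+n^{-1/2}K^{d+1}e^{-cK^2}.$$

As $e^{-cK}$ decreases faster than every power of $1/\log n$, this proves (8). ∎
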